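\documentclass[12pt,abstract]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{A short proof of the equivalence of Nash equilibria in a zero-sum game with two strategic variables and one alien}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study an $n$-player zero-sum game which is symmetric for every player except Player $n$, the alien. Each player $i$ has two strategic variables, $t_i$ and $s_i$. A theorem of Satoh and Tanaka says that if the other players use their $t_i$'s, the equilibrium is the same whether the alien uses $t_n$ or $s_n$. Its proof rests on Sion's minimax theorem and a comparison of four minimax values. We obtain the equivalence, in both directions, from the intermediate value theorem on a line segment. A fixed point theorem enters only to show that an equilibrium exists. The proof needs none of the original quasi-convexity assumptions, and only one of the three assumptions that best replies are unique.
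\end{abstract}

\begin{description}
\item[Keywords:] zero-sum game, one alien, choice of strategic variable, Nash equilibrium
\item[JEL Classification:] C72
\end{description}

\section{Introduction}

We study a zero-sum game in which each of $n$ players can commit to either of two variables, $t_i$ or $s_i$. Outputs and prices in an oligopoly whose firms maximize relative profits are the motivating case. Players $1,\dots,n-1$ are alike, while Player $n$, the \emph{alien}, may differ from them. The alien's choice of variable affects the problems of the others, since it decides what stays fixed when one of them deviates. Nevertheless the following results hold. They are Theorems 1 and 2 of \cite{st}.
\begin{enumerate}
\item If Players $1,\dots,n-1$ use $t_i$'s, a switch by the alien from $t_n$ to $s_n$ leaves the equilibrium unchanged.
\item If they use $s_i$'s, so does a switch by the alien from $s_n$ to $t_n$.
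\end{enumerate}

The original proof applies the minimax theorem of \cite{sion} in both systems of variables. It then uses the maximum theorem to identify the four resulting values, and recovers the equilibrium strategies by comparing minimizers. We know of no proof by another route.\footnote{The same method is used for three players in \cite{st3}, and for fully symmetric games in \cite{hst}. For two players see \cite{st2}.}

We keep one observation of Satoh and Tanaka: when the other players act alike, the alien's best reply minimizes the payoff of each of them. The whole minimax argument is replaced by Lemma \ref{key} below, whose proof takes a few lines.

Section \ref{model} contains the model and this lemma. Section \ref{main} proves the two results. Section \ref{ex} shows by examples that two restrictions, which are made in the course of the original proof and which we retain, cannot be omitted.

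\section{The model and two lemmas}\label{model}

Let $N=\{1,\dots,n\}$, $n\geq 3$, be the set of players. The variables $t_i$ range over $T$ and the variables $s_i$ over $S$. Both sets are non-empty, compact and convex subsets of linear topological spaces, which as usual are Hausdorff. The variables are linked by
\[s_i=f_i(t_1,\dots,t_n),\quad i\in N,\]
where $f=(f_1,\dots,f_n):T^n\to S^n$ is a continuous bijection. Player $i$ has a continuous payoff function $u_i:T^n\to\mathbb{R}$. We assume that the alien can use $s_n$ in place of $t_n$:
\begin{description}
\item[(A1)] For all $t_1,\dots,t_{n-1}$, the map $t_n\mapsto f_n(t_1,\dots,t_n)$ is a bijection from $T$ to $S$.
\end{description}
Write its inverse as $t_n=h(t_1,\dots,t_{n-1},s_n)$. The function $h$ is continuous, because
\begin{equation}
(t_1,\dots,t_n)\mapsto (t_1,\dots,t_{n-1},f_n(t_1,\dots,t_n))\label{change}
\end{equation}
is a continuous bijection between compact Hausdorff spaces.

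Let $G$ be the game in which every player chooses $t_i$. Let $G'$ be the game in which the alien chooses $s_n$ instead, so that the payoffs are
\[u_i(t_1,\dots,t_{n-1},h(t_1,\dots,t_{n-1},s_n)),\quad i\in N.\]
A profile of $G$ and a profile of $G'$ are \emph{equivalent} if they correspond under (\ref{change}). They then give the same values to all variables and all payoffs. The remaining assumptions are these.
\begin{description}
\item[(A2)] $u_1+\dots+u_n=0$, and $u_i(t_{\pi(1)},\dots,t_{\pi(n)})=u_{\pi(i)}(t_1,\dots,t_n)$ for every $i$ and every permutation $\pi$ of $N$ which fixes $n$.
\item[(A3)] In $G$ and in $G'$, each player's payoff is quasi-concave in his own strategy.
\item[(A4)] For each $t\in T$, the function $u_n(t,\dots,t,\cdot)$ has only one maximizer.
\end{description}
All four are used in \cite{st}. (A1)--(A3) belong to the model in their Section 2, and (A4) is imposed in the first step of the proof of their Theorem 1. They also assume that payoffs are quasi-convex in the rivals' strategies, and that Players $1,\dots,n-1$ have unique best replies in $G$ and in $G'$. We do not need these conditions.

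Call a profile \emph{semi-symmetric} if $t_1=\dots=t_{n-1}$. The equilibrium which Satoh and Tanaka construct, and to which their theorem refers, is of this kind. For its existence, and for nothing else, we use the Fan--Browder fixed point theorem (\cite{fan}; \cite{browder}, Theorem 1).

\begin{lemma}\label{fb}
Let $K$ be a non-empty compact convex subset of a Hausdorff linear topological space. For each $p\in K$ let $F(p)\subset K$ be non-empty and convex, and suppose that $\{p: q\in F(p)\}$ is open in $K$ for each $q\in K$. Then $p\in F(p)$ for some $p$.
\end{lemma}

The equivalence comes from the next lemma. It is a derivative-free version of the familiar envelope argument: if $y$ is at a minimum of a player's payoff, letting $y$ move with his strategy cannot conceal a profitable deviation.\footnote{Combining quasi-concavity with the connectedness of a segment is a classical device, found for instance in the proof of Sion's theorem by \cite{komiya}.}

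\begin{lemma}\label{key}
Let $X$ be a convex subset of a linear topological space and $Y$ a topological space. Let $w:X\times Y\to\mathbb{R}$ be continuous, and quasi-concave in the first variable. Let $\sigma:X\to Y$ be continuous, let $x^*\in X$, and suppose that $y^*=\sigma(x^*)$ is the only minimizer of $w(x^*,\cdot)$. If $x^*$ maximizes $w(x,\sigma(x))$ over $x\in X$, then it also maximizes $w(x,y^*)$.
\end{lemma}

\begin{proof}
Put $V=w(x^*,y^*)$, so that $w(z,\sigma(z))\leq V$ for all $z\in X$. Suppose that $w(x,y^*)>V$ for some $x$. As $z$ runs along the segment from $x^*$ to $x$, the number $w(x,\sigma(z))$ moves continuously from $w(x,y^*)>V$ to $w(x,\sigma(x))\leq V$. Hence at some point $z$ of the segment
\[V<w(x,\sigma(z))<w(x,y^*).\]
The second inequality shows that $\sigma(z)\neq y^*$, and so $w(x^*,\sigma(z))>V$. Quasi-concavity now gives
\[w(z,\sigma(z))\geq\min\{w(x^*,\sigma(z)),\,w(x,\sigma(z))\}>V,\]
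a contradiction.
\end{proof}

\section{The main results}\label{main}

We can now prove the theorem of Satoh and Tanaka.

\begin{theorem}\label{t1}
Assume (A1)--(A4). Then $G$ has a semi-symmetric Nash equilibrium, and a semi-symmetric profile is a Nash equilibrium of $G$ if and only if the equivalent profile is a Nash equilibrium of $G'$.
\end{theorem}

\begin{proof}
\begin{enumerate}
\item \emph{Existence.} This step is standard.\footnote{The function $r$ is a variant of that of \cite{ni}, with a maximum in place of a sum.} For $p=(x,y)$ and $q=(x',y')$ in $T\times T$, let $r(p,q)$ be the larger of the two numbers
\begin{gather*}
\max_{z\in T}u_1(z,x,\dots,x,y)-u_1(x',x,\dots,x,y),\\
\max_{z\in T}u_n(x,\dots,x,z)-u_n(x,\dots,x,y').
\end{gather*}
The function $r$ is continuous, it is quasi-convex in $q$ by (A3), and $\min_q r(p,q)=0$ for every $p$. Put $F(p)=\{q: r(p,q)<r(p,p)\}$. Each $F(p)$ is convex, each $\{p:q\in F(p)\}$ is open, and $p\notin F(p)$. By Lemma \ref{fb}, $F(p)$ must be empty for some $p=(x,y)$. Then $r(p,p)=0$, so Players $1$ and $n$ use best replies at $(x,\dots,x,y)$. By symmetry so do Players $2,\dots,n-1$.

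\item \emph{The alien.} Take any two equivalent semi-symmetric profiles,
\[(t^*,\dots,t^*,t_n^*)\ \text{in }G\quad\text{and}\quad (t^*,\dots,t^*,s_n^*)\ \text{in }G'.\]
By (A1) the alien can reach the same outcomes from both. Thus $t_n^*$ is his best reply in $G$ exactly when $s_n^*$ is his best reply in $G'$. If they are not best replies, neither profile is an equilibrium, so suppose that they are. By (A2),
\begin{equation}
u_i(t^*,\dots,t^*,t_n)=-\frac{1}{n-1}\,u_n(t^*,\dots,t^*,t_n)\quad\text{for all } i\neq n,\ t_n\in T.\label{zs}
\end{equation}
By (A4), $t_n^*$ is therefore the only minimizer of the left-hand side.

\item \emph{The other players.} Fix $i\neq n$. For $x\in T$, let $\mathbf{t}(x)\in T^{n-1}$ have $x$ in place $i$ and $t^*$ elsewhere. The payoffs of Player $i$ in $G$ and $G'$ are
\[v(x,t_n)=u_i(\mathbf{t}(x),t_n),\qquad w(x,s_n)=u_i(\mathbf{t}(x),h(\mathbf{t}(x),s_n)).\]
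Both are continuous, and quasi-concave in $x$. By step 2, $t_n^*$ is the only minimizer of $v(t^*,\cdot)$, so by (A1) $s_n^*$ is the only minimizer of $w(t^*,\cdot)$. The continuous maps $\sigma(x)=f_n(\mathbf{t}(x),t_n^*)$ and $\tau(x)=h(\mathbf{t}(x),s_n^*)$ satisfy $\sigma(t^*)=s_n^*$, $\tau(t^*)=t_n^*$ and
\[v(x,t_n^*)=w(x,\sigma(x)),\qquad w(x,s_n^*)=v(x,\tau(x)).\]
Lemma \ref{key}, applied to $w$ and $\sigma$ at $x^*=t^*$, shows that if $t^*$ maximizes $v(\cdot,t_n^*)$, then it maximizes $w(\cdot,s_n^*)$. Applied to $v$ and $\tau$, it gives the converse. So $t^*$ is a best reply of Player $i$ in $G$ exactly when it is one in $G'$.\qedhere
\end{enumerate}
\end{proof}

In particular, if $G$ and $G'$ each have a unique equilibrium, these two equilibria are equivalent. The companion result is Theorem \ref{t1} applied to the map $f^{-1}$ and the payoffs $u_i\circ f^{-1}$.

\begin{theorem}\label{t2}
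Assume (A1)--(A4) with the roles of the $t_i$'s and the $s_i$'s exchanged. Then the game in which every player chooses $s_i$ has a semi-symmetric Nash equilibrium. A semi-symmetric profile is a Nash equilibrium of this game if and only if the equivalent profile is a Nash equilibrium of the game in which the alien chooses $t_n$ instead.
\end{theorem}

\section{Two examples}\label{ex}

The examples below play no part in the proof. They show that neither (A4) nor semi-symmetry can be deleted from Theorem \ref{t1}, even if each payoff is quasi-convex in each rival's strategy. In both of them $n=3$, $s_1=t_1$, $s_2=t_2$ and $u_3=-u_1-u_2$.

\begin{enumerate}
\item \emph{The alien has several best replies.} Let $T=S=[0,1]$ and
\[s_3=t_3^{\,1+t_1+t_2},\qquad u_i=t_i\max\{t_3-\tfrac12,0\},\quad i=1,2.\]
Then $h=s_3^{1/(1+t_1+t_2)}$ is non-decreasing in each argument. In both games every payoff is therefore monotone in each variable, and so is quasi-concave and quasi-convex in it. Thus (A1)--(A3) hold.

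The profile $(0,0,\frac12)$ is an equilibrium of $G$, because no unilateral deviation changes any payoff. The equivalent profile of $G'$ has $s_3=\frac12$. It is not an equilibrium, since by choosing $t_1=1$ Player 1 raises his payoff from $0$ to $2^{-1/2}-\frac12$.

\item \emph{The equilibrium is not semi-symmetric.} Let $T=S=[-1,1]$ and
\[t_3=s_3+\delta\,(t_1+t_2),\quad\text{where }\delta=\tfrac14(1-|s_3|).\]
For fixed $t_1$ and $t_2$ this is an increasing bijection of $[-1,1]$. For $\{i,j\}=\{1,2\}$ let
\[u_i=-2t_i^2-4t_it_j+t_j^2+(t_i-t_j)t_3+t_3^2,\]
so that $u_3=t_1^2+t_2^2+8t_1t_2-2t_3^2$. In $G'$ the payoffs $u_1,u_2,u_3$ are quadratic in $t_1$, with leading coefficients
\[-2+\delta+\delta^2<0,\qquad 1-\delta+\delta^2>0,\qquad 1-2\delta^2>0.\]
In $G$ the coefficients are $-2,1,1$. The case of $t_2$ is symmetric. As functions of $t_3$, $u_1$ and $u_2$ are convex and $u_3$ is strictly concave, and the increasing change from $t_3$ to $s_3$ preserves quasi-convexity and quasi-concavity. Thus (A1)--(A4) hold.

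By the first-order conditions, $(\frac12,-\frac12,0)$ is an equilibrium of $G$. The equivalent profile of $G'$ has $s_3=0$. There the deviation $t_1=\frac12+\varepsilon$ changes the payoff of Player 1 by $\frac14\varepsilon-\frac{27}{16}\varepsilon^2$, which is positive for small $\varepsilon>0$.
\end{enumerate}

\section{Concluding Remarks}

We have proved the equivalence theorem of Satoh and Tanaka without comparing minimax values. The zero-sum condition is used only in (\ref{zs}), which says that the alien's best reply is the worst outcome he can impose on each of the others. Once this is known, quasi-concavity along one segment shows that his choice of variable does not matter.

\begin{thebibliography}{99}

\bibitem[Browder(1968)]{browder} Browder, F. E. (1968), ``The fixed point theory of multi-valued mappings in topological vector spaces,'' \textit{Mathematische Annalen}, \textbf{177}, pp. 283--301.

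\bibitem[Fan(1961)]{fan} Fan, K. (1961), ``A generalization of Tychonoff's fixed point theorem,'' \textit{Mathematische Annalen}, \textbf{142}, pp. 305--310.

\bibitem[Hattori, Satoh and Tanaka(2018)]{hst} Hattori, M., A. Satoh and Y. Tanaka (2018), ``Minimax theorem and Nash equilibrium of symmetric multi-players zero-sum game with two strategic variables,'' arXiv:1806.07203.

\bibitem[Komiya(1988)]{komiya} Komiya, H. (1988), ``Elementary proof for Sion's minimax theorem,'' \textit{Kodai Mathematical Journal}, \textbf{11}, pp. 5--7.

\bibitem[Nikaid\^o and Isoda(1955)]{ni} Nikaid\^o, H. and K. Isoda (1955), ``Note on non-cooperative convex games,'' \textit{Pacific Journal of Mathematics}, \textbf{5}, pp. 807--815.

\bibitem[Satoh and Tanaka(2016)]{st2} Satoh, A. and Y. Tanaka (2016), ``Two person zero-sum game with two sets of strategic variables,'' MPRA Paper 73272.

\bibitem[Satoh and Tanaka(2018a)]{st} Satoh, A. and Y. Tanaka (2018a), ``Nash equilibrium in asymmetric multi-players zero-sum game with two strategic variables and only one alien,'' arXiv:1809.01130.

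\bibitem[Satoh and Tanaka(2018b)]{st3} Satoh, A. and Y. Tanaka (2018b), ``Nash equilibrium of partially asymmetric three-players zero-sum game with two strategic variables,'' arXiv:1809.02465.

\bibitem[Sion(1958)]{sion} Sion, M. (1958), ``On general minimax theorems,'' \textit{Pacific Journal of Mathematics}, \textbf{8}, pp. 171--176.

\end{thebibliography}
\end{document}
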